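# The Exact Rank Threshold for Few-Shot Adversarial Low-Rank Fine-Tuning of Linearized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is used to make vision-language models adversarially robust from a few labeled images. We determine the adapter rank that this requires, in the worst case over frozen backbones whose logits are affine in the update. Suppose that $L$ matrices of size $d\times d$ are adapted, and that margin gradients have norm at most one and rank at most $T$ per matrix. Suppose also that some rank-$r$ update of norm at most $R$ has robust margin $\gamma$. With $\rho=R/\gamma$, define

$$s_\star=\rho\sqrt{r t_\star}-t_\star,\qquad t_\star=\min\Big\{\frac{r\rho^2}{4},\;T,\;\frac{d^2}{r\rho^2}\Big\}.$$

Fix $d,T,r,\rho$, the confidence level, and an output rank $s\ge r$. If $s>s_\star$, a learner that is efficient given an attack reaches error $\varepsilon$ against that attack from $O(1/\varepsilon)$ examples, independently of $L$. If $s<s_\star$, the robust sample complexity is $\Theta(L/\varepsilon)$ for large $L$, and training against a polynomial-time attack is NP-hard. When $d,T\ge r\rho^2/2$, we obtain the optimal rates outside any fixed relative window around $s_\star$: they are $\Theta(\rho^2/\varepsilon)$ above and $\Theta(Lr^2\rho^2/\varepsilon)$ below. Without an adversary, the sample complexity is bounded independently of $L$ at every rank $s\ge r$.

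## 1 Introduction

Vision-Language Models (VLMs) such as CLIP (Radford et al., 2021) are often adapted from a handful of examples per class. LoRA (Hu et al., 2022) is a natural tool for this. It is cheap, and a small number of trainable parameters is expected to need a small number of examples.

Ghiasvand et al. (2025) combine LoRA with adversarial training in the few-shot regime. Their method, AdvCLIP-LoRA, places rank-two adapters in all layers of CLIP. Their analysis concerns convergence to a stationary point when the inner problem is strongly concave. It leaves open whether training finds a robust adapter, how many examples it needs, and how the rank should be chosen. One of their ablations also runs against parameter counting: a larger rank improves robustness, and it helps most with one shot per class.

We therefore ask: *if a robust adapter of rank $r$ exists, what rank is needed to learn one from few examples, or to find one efficiently?* For linearized models and worst-case backbones, the two questions have the same answer $s_\star$, which can be far larger than $r$.

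Our contributions, all under Assumptions 4.1 and 4.2, are as follows.

- **Statistical threshold.** Above $s_\star$, the robust sample complexity is bounded independently of the number $L$ of adapted matrices. Below $s_\star$, it grows linearly in $L$ for every learner. This holds for every width and token count.
- **Computational threshold.** Above $s_\star$, an algorithm makes a bounded number of updates against any attack, with no concavity assumption. Below $s_\star$, training is NP-hard on a single image.
- **Optimal rates.** When $d,T\ge r\rho^2/2$, we give matching bounds with no logarithmic gap. Falling a constant factor below the threshold multiplies the leading term by $Lr^2$.
- **The role of the adversary.** Clean fine-tuning has no such statistical threshold. An $\ell_\infty$ adversary creates one, even if it must use the same perturbation for all images.

The lower bounds use constructed backbones. They limit what any general guarantee can promise, and they make no claim about a particular pretrained CLIP model.

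## 2 Preliminaries and Related Work

### 2.1 Few-Shot Fine-Tuning via LoRA

An *adapter* is a tuple $W=(W_1,\dots,W_L)$ of $d\times d$ matrices added to frozen weights. It has rank at most $s$ if every $W_i$ does. We write $\langle W,W'\rangle=\sum_i\operatorname{tr}(W_i^\top W_i')$, with norm $\|\cdot\|$, and $\|\cdot\|_*$ for the nuclear norm of a matrix. Products, traces and the order $\preceq$ treat a tuple as a block-diagonal matrix.

We work in the linearized, or neural tangent kernel, model of fine-tuning (Malladi et al., 2023; Jang et al., 2024). The logit of class $c\in\{1,\dots,K\}$ is

$$f_c(W,x)=f_c^0(x)+\langle G_c(x),W\rangle .$$

The *backbone* consists of the pretrained logits $f_c^0$ and their gradients $G_c$. Its dependence on the image $x$ is arbitrary. The margin is

$$\operatorname{mar}(W,x,y)=\min_{c\ne y}\big(f_y(W,x)-f_c(W,x)\big).$$

### 2.2 Adversarial Robustness

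For a perturbation set $\Delta\ni0$ and a data distribution $\mathcal D$, define

$$\operatorname{err}(W)=\Pr_{\mathcal D}\big[\exists\delta\in\Delta:\operatorname{mar}(W,x+\delta,y)\le0\big],$$

$$\operatorname{err}_{\rm sh}(W)=\sup_{\delta\in\Delta}\Pr_{\mathcal D}\big[\operatorname{mar}(W,x+\delta,y)\le0\big].$$

The first is the usual robust error (Madry et al., 2018). The second, the *shared error*, maximizes outside the expectation, as the minimax objective of Ghiasvand et al. (2025) does. We have $\operatorname{err}_{\rm sh}\le\operatorname{err}$. Our upper bounds hold for the larger quantity and our lower bounds for the smaller.

An *attack* is any map $\mathcal A(W,x,y)\in\Delta$, for example projected gradient ascent. A *mistake* is an example with $\operatorname{mar}(W,x+\mathcal A(W,x,y),y)\le0$, and $\operatorname{err}_{\mathcal A}(W)$ is the probability of a mistake. An exact attack has $\operatorname{err}_{\mathcal A}=\operatorname{err}$. We assume measurability throughout. Further related work is discussed in Appendix A.

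## 3 Proposed Algorithms

Both algorithms process examples one at a time and update only on mistakes. At a mistake with attacked image $x'$, choose $c\ne y$ with $f_c(W,x')\ge f_y(W,x')$, and call $G=G_y(x')-G_c(x')$ the *violated gradient*. The parameters $r,R,\gamma,\chi$ are specified in Section 4, and $\mathcal P$ denotes Euclidean projection.

### 3.1 Above the Threshold

The first algorithm runs an adversarial perceptron in the convex set

$$\mathcal K=\Big\{Z:\sum_i\|Z_i\|_*^2\le rR^2\Big\},$$

but submits the *truncated* iterate to the attack.

> **Algorithm 1 (truncated adversarial perceptron).** Start from $Z=0$. For each example:
> 1. Let $W_i$ be a best rank-$s$ approximation of $Z_i$, for every $i$.
> 2. Attack $W$. On a mistake, set $Z\leftarrow\mathcal P_{\mathcal K}\big(Z+(1-\chi)\gamma\,G\big)$.

The iterate $Z$ may have full rank. Throughout the paper, the rank constraint concerns the returned adapter.

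### 3.2 Below the Threshold

The second algorithm updates rank-$r$ factors $\Theta=(A_i,B_i)_{i\le L}$ with noise shaped by the violated gradient. Rescale so that $R=1$, and put

$$D^2=2\sqrt{Lr},\qquad \tau=\frac{\gamma}{8D^2},\qquad \kappa=\frac{\gamma}{8\sqrt r\,D}.$$

> **Algorithm 2 (noisy adversarial LoRA).** Start from $\Theta=0$. For each example, attack $W=(B_iA_i)_i$. On a mistake:
> 1. Compute $\nabla=(B_i^\top G_i,\;G_iA_i^\top)_i$ and singular value decompositions $G_i=\sum_j\sigma_{ij}u_{ij}v_{ij}^\top$.
> 2. Draw independent uniform $\varsigma,\xi_0\in\{\pm1\}$ and $\xi_{ij},\xi'_{ij}\in\{\pm1\}^r$, and set
> $$X=\frac{\xi_0\nabla}{D}+\sqrt{\frac{\tau}{2r}}\;\Big(\sum_{j:\sigma_{ij}>\tau}\sqrt{\sigma_{ij}}\,\big(\xi_{ij}v_{ij}^\top,\;u_{ij}{\xi'_{ij}}^{\!\top}\big)\Big)_i .$$
> 3. Set $\Theta\leftarrow\mathcal P_{\{\|\Theta\|\le D\}}\big(\Theta+\tfrac\kappa2\varsigma X\big)$.

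Algorithm 2 is restarted exponentially many times on the same sample. In both algorithms, the output is selected on held-out examples (Lemma B.1).

## 4 Threshold Analysis

This section states the results. They are proved in Appendices B–D.

**Assumption 4.1.** For all $x$ and all classes $c,c'$, the tuple $G_c(x)-G_{c'}(x)$ has norm at most $1$ and rank at most $T$.

A weight matrix applied to $T$ tokens has a gradient of rank at most $T$. Taking $T=d$ removes this restriction.

**Assumption 4.2.** There is an adapter $W^\star$ of rank at most $r$, with $\|W^\star\|\le R$, such that almost surely $\operatorname{mar}(W^\star,x+\delta,y)\ge\gamma$ for all $\delta\in\Delta$.

Let $\rho=R/\gamma\ge1$, $1\le r\le s\le d$, $\varepsilon\le1/8$ and $\beta\le1/100$. The *sample complexity* $n_s$ is the least $n$ with the following property. For every backbone satisfying Assumption 4.1 and every $\Delta$, some learner maps $n$ independent examples to an adapter of rank at most $s$. For every $\mathcal D$ satisfying Assumption 4.2, this adapter has robust error at most $\varepsilon$ with probability at least $1-\beta$.

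The learner may be randomized. It knows the backbone, and its output may have any norm. By rescaling, $n_s$ depends on $R$ and $\gamma$ only through $\rho$.

Define

$$t=\min\{s,T,d-s\},\qquad \chi=\frac{\rho\sqrt{rt}}{s+t}=\rho\sqrt r\max_{0\le u\le\min\{T,d-s\}}\frac{\sqrt u}{s+u}.\tag{1}$$

The last expression is strictly decreasing in the real variable $s\in(0,d]$. At $s=s_\star$ we have $t=t_\star$ and $\chi=1$. Hence $\chi<1$ above the threshold and $\chi>1$ below it. The threshold has three regimes.

| Regime | Condition | $s_\star$ |
|---|---|---|
| Wide, many tokens | $t_\star=r\rho^2/4$ | $r\rho^2/4$ |
| Few tokens | $t_\star=T$ | $\rho\sqrt{rT}-T$ |
| Narrow | $t_\star=d^2/(r\rho^2)$ | $d-d^2/(r\rho^2)$ |

**Theorem 4.1 (statistical threshold).** *Let Assumptions 4.1 and 4.2 hold.*

*(a) If $s>s_\star$, then for an absolute constant $C$,*

$$n_s\le\frac C\varepsilon\Big(\frac{\rho^2}{(1-\chi)^2}+\log\frac1\beta\Big).$$

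*For any attack $\mathcal A$, Algorithm 1 attains this bound for $\operatorname{err}_{\mathcal A}$.*

*(b) If $s<s_\star$, there are $c,L_0>0$, depending only on $d,T,r,s,\rho$, such that for $L\ge L_0$,*

$$\frac{cL}{\varepsilon}\le n_s\le\frac C\varepsilon\Big(Lr^2\rho^2+\log\frac1\beta\Big).$$

*The lower bound holds for the shared error, with two classes, an $\ell_\infty$ ball of any radius $a\in(0,1/2)$, and a backbone of polynomial description size and evaluation time.*

**Theorem 4.2 (computational threshold).** *Fix $d,T,r,s,\rho$, and let Assumption 4.1 hold.*

*(a) Let $s>s_\star$, and let a training set satisfy Assumption 4.2. For any attack, Algorithm 1 cycled through the set makes at most $\rho^2/(1-\chi)^2$ updates. It ends with an adapter of rank at most $s$ that makes no training mistake.*

*(b) Let $s<s_\star$. Given $L$, one labeled image, a polynomial-time backbone and a polynomial-time $\ell_\infty$ attack, it is NP-hard to distinguish two cases:*

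- *some adapter of rank at most $r$ and norm at most $R$ has margin at least $\gamma$ under every perturbation;*
- *the attack breaks every adapter of rank at most $s$.*

**Theorem 4.3 (optimal rates).** *Let Assumptions 4.1 and 4.2 hold, with $\rho\ge2$ and $\min\{d,T\}\ge r\rho^2/2$, so that $s_\star=r\rho^2/4$. For every $L\ge1$ and $\eta\in(0,1/2]$, up to factors depending only on $\eta$,*

$$n_s\asymp\begin{cases}\big(\rho^2+\log(1/\beta)\big)/\varepsilon,& s\ge(1+\eta)s_\star,\\[2pt] \big(Lr^2\rho^2+\log(1/\beta)\big)/\varepsilon,& r\le s\le(1-\eta)s_\star .\end{cases}$$

*The lower bounds hold for the shared error under $\ell_\infty$ perturbations. Here the backbone is not required to be efficiently computable.*

**Proposition 4.1 (finitely many perturbations).** *Let Assumptions 4.1 and 4.2 hold, with $\Delta$ finite. Then a rank-$r$ adapter of robust error at most $\varepsilon$ can be learned with probability at least $1-\beta$ from*

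$$O\Big(\frac{\rho^2\log(K|\Delta|\rho/\varepsilon)+\log(1/\beta)}{\varepsilon}\Big)$$

*examples. The case $\Delta=\{0\}$ is clean fine-tuning.*

**Remark 4.1.** The obstruction below $s_\star$ is not a lack of expressive power, since a perfectly robust adapter of rank $r\le s$ exists. For example, let $r=1$ and $\rho>d\ge2$. Then $s_\star>d-1$. A rank-one solution exists, but every rank short of full fine-tuning needs $\Omega(L/\varepsilon)$ examples and makes training NP-hard.

**Remark 4.2.** A learner that is unsure between many rank-$r$ solutions can safely output their average, because the robust margin is concave in $W$. In the worst case, truncating this average to rank $s$ costs margin $\chi\gamma$. When $\chi>1$, we construct exponentially many candidates such that *every* successful rank-$s$ adapter must rely on a short list of them. A useful list can then be made statistically or computationally hard to find.

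## 5 Conclusion

In the linearized model with a robust low-rank solution, one explicit rank separates efficient learning from a number of examples independent of $L$ from NP-hard learning with sample size linear in $L$. Reducing the number of trainable parameters can therefore increase the data needed for robustness. The direction of this effect agrees with the rank ablation of Ghiasvand et al. (2025), although a worst-case theorem does not establish the cause of their observation. The case $s=s_\star$, noisy labels, and upper bounds beyond linearization remain open.

## A Related Work

### A.1 Rank in Parameter-Efficient Fine-Tuning

Jang et al. (2024) and Zhang et al. (2026) show that enough rank removes spurious local minima from clean LoRA training. In a clean, well-specified setting, Arunan (2026) gives a minimax rate of order $rd/n$, up to logarithms, at output ranks at least $r$. Extra rank brings no statistical gain there.

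Trading sparsity or rank for accuracy is classical in convex optimization (Shalev-Shwartz et al., 2010; 2011). Lemma B.2 is a variant of the sharp $\ell_1$–$\ell_2$ truncation inequality (Foucart and Rauhut, 2013, Theorem 2.5). The main new point is the converse: once truncation fails, every learner incurs the statistical and computational costs of Theorems 4.1 and 4.2.

### A.2 Robust Learning Theory

The closest earlier work is Montasser et al. (2019). They construct a class of VC dimension one that cannot be robustly learned by outputting a member of the class. Montasser (2026) and Hanneke and Shaeiri (2026) show that majority votes attain sample complexity linear in the VC dimension. A majority vote is not an adapter, and these results do not say how far a given class must be enlarged. We answer that question for low-rank adapters with a margin.

The adversarial perceptron without a rank constraint is analyzed by Bhattacharjee et al. (2021). Montasser et al. (2021) use online learners against attack oracles. Hiding information in random subsets of a large code follows Feldman (2016). The idea behind Algorithm 2, spending a few bits of information to keep the rank low, is related to the reweighting method of Barak et al. (2017).

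## B Upper-Bound Analysis

Under Assumption 4.2, every violated gradient satisfies

$$\langle G,W^\star-W\rangle\ge\gamma.\tag{2}$$

We first record a version of the online-to-batch conversion of Littlestone (1989).

**Lemma B.1.** *Run $\omega$ learners that update only on mistakes on the same $n$ examples. Suppose that, with probability at least $1-\beta/4$, one of them makes at most $M$ mistakes. Pool the adapters visited by all runs with at most $M$ mistakes, and return one with the fewest mistakes on $n$ fresh examples. If $n\ge C(M+\log(\omega/\beta))/\varepsilon$, the output has $\operatorname{err}_{\mathcal A}\le\varepsilon$ with probability at least $1-\beta$.*

*Proof.* Fix a run. Let $M_i$ count its mistakes in the first $i$ rounds, and let $\mathcal E_i$ be the event that all adapters used in these rounds have error above $\varepsilon/4$. Then $2^{-M_i}(1-\varepsilon/8)^{-i}\mathbf 1_{\mathcal E_i}$ is a supermartingale, so

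$$\Pr[\mathcal E_n,\ M_n\le M]\le2^Me^{-\varepsilon n/8}.$$

By a union bound, with probability at least $1-\beta/2$ the pool contains an adapter of error at most $\varepsilon/4$. By the Chernoff bound, its validation error exceeds $\varepsilon/2$ with probability at most $e^{-\varepsilon n/12}$. An adapter of error above $\varepsilon$ has validation error at most $\varepsilon/2$ with probability at most $e^{-\varepsilon n/8}$. The pool has at most $\omega(M+1)$ members, so a second union bound finishes the proof. $\square$

**Lemma B.2.** *Let $Z\in\mathcal K$, and let $W$ be its rank-$s$ truncation. If $\|G\|\le1$ and $G$ has rank at most $T$, then $|\langle G,Z-W\rangle|\le\chi\gamma$.*

*Proof.* The ordered singular values of $Z_i$ form a convex combination of the vectors with $p$ leading entries $\|Z_i\|_*/p$ and zeros elsewhere, for $p\le d$. Consider the Euclidean norm of entries $s+1,\dots,s+T$ of such a vector. It is zero if $p\le s$. Otherwise it equals $\|Z_i\|_*\sqrt u/p$, where $u=\min\{p-s,T\}$ and $p\ge s+u$.

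Convexity of the norm, (1), and von Neumann's trace inequality give

$$|\langle G_i,Z_i-W_i\rangle|\le\frac{\sqrt t}{s+t}\,\|G_i\|_F\|Z_i\|_* .$$

Sum over $i$ and apply Cauchy–Schwarz. $\square$

**Lemma B.3.** *If $\chi<1$, Algorithm 1 makes at most $\rho^2/(1-\chi)^2$ mistakes.*

*Proof.* Put $g=(1-\chi)\gamma$. At a mistake, (2) and Lemma B.2 give $\langle G,W^\star-Z\rangle\ge g$. Since $W^\star\in\mathcal K$, the update decreases $\|W^\star-Z\|^2$ by at least $g^2$. This quantity starts at no more than $R^2$. $\square$

**Lemma B.4.** *Let $M=\lceil1024Lr^2\rho^2\rceil$. On any fixed sequence satisfying Assumption 4.2, Algorithm 2 makes at most $M$ mistakes with probability at least $2^{-M-1}$.*

*Proof.* Take a balanced factorization $W_i^\star=B_i^\star A_i^\star$. It satisfies $\|\Theta^\star\|^2=2\sum_i\|W_i^\star\|_*\le D^2$. Write $E=\Theta^\star-\Theta=(\bar A_i,\bar B_i)_i$, so that $\|E\|^2\le4D^2$. At a mistake, put

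$$e_{ij}=\|\bar A_iv_{ij}\|^2+\|\bar B_i^\top u_{ij}\|^2 .$$

Then $\sum e_{ij}\le4D^2$, and expanding (2) gives

$$\gamma\le\langle\nabla,E\rangle+\sum_i\langle G_i,\bar B_i\bar A_i\rangle\le\langle\nabla,E\rangle+\frac12\sum_{\sigma_{ij}>\tau}\sigma_{ij}e_{ij}+\frac\gamma4 .$$

Thus $\langle\nabla,E\rangle\ge\gamma/2$ or $\sum_{\sigma_{ij}>\tau}\sigma_{ij}e_{ij}\ge\gamma/2$. In either case,

$$\mathbb E\langle X,E\rangle^2=\frac{\langle\nabla,E\rangle^2}{D^2}+\frac\tau{2r}\sum_{\sigma_{ij}>\tau}\sigma_{ij}e_{ij}\ge\frac{\gamma^2}{32rD^2}.$$

Every weighted sum $Y$ of independent uniform signs satisfies $\mathbb E|Y|\ge(\mathbb EY^2/2)^{1/2}$ (Szarek, 1976). Hence $\mathbb E|\langle X,E\rangle|\ge\kappa$. Also, $\|\nabla\|\le D$ and $\sum\sigma_{ij}^2\le1$ imply

$$\mathbb E\|X\|^2\le1+\tau\sum_{\sigma_{ij}>\tau}\sigma_{ij}\le2 .$$

Consider a *guided* run that chooses $\varsigma$ so that $\varsigma\langle X,E\rangle\ge0$. Each of its updates decreases $\|E\|^2$ by at least $\kappa^2/2$ in conditional expectation. Initially $\|E\|^2\le D^2$, so its expected number of mistakes is at most $2D^2/\kappa^2=512Lr^2\rho^2$. It therefore makes at most $M$ mistakes with probability at least $1/2$.

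Couple the actual run to the guided run by using the same variables $\xi$. Given these variables, the fair signs $\varsigma$ match the first $M$ guided signs with probability at least $2^{-M}$. $\square$

## C Lower-Bound Analysis

Throughout this appendix, $\chi>1$ and $k=s+t\le d$. The backbone reads only the top-left $k\times k$ blocks of $N\ell\le L$ matrices, arranged in $N$ groups of $\ell$. Restricting an adapter to these blocks does not increase its rank, so we identify it with its restriction. Set

$$q=\ell r,\qquad R=\sqrt{Nq},\qquad \gamma=R/\rho,\qquad \nu=\sqrt{N\ell t}.$$

Choose $0<\alpha\le\frac t{2k}(1-1/\chi)$, and put $\Lambda=192\alpha^{-2}\ln(17/\alpha)$. Since $t/k\le1/2$, we have $\alpha\le1/4$. Moreover,

$$\gamma\nu=\frac{Nqt}{k\chi}\le Nq\Big(\frac tk-2\alpha\Big).\tag{3}$$

### C.1 A Code of Low-Rank Adapters

**Lemma C.1.** *Let $\Sigma$ be a finite set with $\ln|\Sigma|\le\alpha^2qk/64$. There are $\ell$-tuples $P_j$, $j\in\Sigma$, of rank-$r$ orthogonal projections of $\mathbb R^k$ with the following property. For every $\ell$-tuple $\Pi$ of orthogonal projections, of any ranks,*

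$$\#\Big\{j:\langle\Pi,P_j\rangle\ge q\Big(\frac{\operatorname{tr}\Pi}{\ell k}+\alpha\Big)\Big\}\le\frac{\Lambda\operatorname{tr}\Pi}{q}.\tag{4}$$

*The components of the $P_j$ can be taken from a finite set of rational matrices depending only on $k,r,\alpha$.*

*Proof.* Draw tuples $\tilde P_j$ with independent, uniformly random components. Rational projections are dense, so a fixed finite set of them approximates every rank-$r$ projection within $\alpha r/4$ in nuclear norm. Round $\tilde P_j$ to $P_j$ in this way. Each $\langle\Pi,\tilde P_j\rangle$ changes by at most $\alpha q/4$.

*One projection.* Fix $\Pi$ with $\operatorname{tr}\Pi=p$. If $\Gamma$ is a standard Gaussian $k\times r$ matrix and $P$ projects onto its range, rotation invariance gives $\mathbb E[\Gamma\Gamma^\top\mid P]=kP$. By Jensen's inequality, for $0\le\lambda\le1/4$,

$$\mathbb Ee^{\lambda k\langle\Pi,\tilde P_j\rangle}\le(1-2\lambda)^{-rp/2}\le e^{rp(\lambda+2\lambda^2)} .$$

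Taking $\lambda=\alpha/8$ and using $rp\le qk$, we get

$$\Pr\Big[\langle\Pi,\tilde P_j\rangle\ge q\Big(\frac p{\ell k}+\frac\alpha2\Big)\Big]\le e^{-\alpha^2qk/32}.$$

The probability that this happens for more than $\Lambda p/q$ indices is at most

$$\big(|\Sigma|e^{-\alpha^2qk/32}\big)^{\Lambda p/q}\le(17/\alpha)^{-3kp}.$$

*All projections.* If $p<\alpha q$, the set in (4) is empty, because $\langle\Pi,P_j\rangle\le p$. Otherwise $p\ge\alpha\ell$, and the number of ways to distribute rank $p$ over $\ell$ components is at most $(e(p+\ell)/p)^p\le(17/\alpha)^p$.

For each distribution of ranks, the tuples of orthonormal bases lie in the unit ball of a $kp$-dimensional space, normed by the largest operator norm of a component. They have an $\alpha/8$-net of size at most $(17/\alpha)^{kp}$. This gives an $\alpha/4$-net, in operator norm, of all tuples of projections with trace $p$. Its size is at most $(17/\alpha)^{2kp}$.

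Passing to the net changes $\langle\Pi,\tilde P_j\rangle$ by at most $\alpha q/4$. Thus (4) fails with probability at most $\sum_{p\ge1}(17/\alpha)^{-kp}<1$. $\square$

### C.2 Tests and Short Lists

A *test* $Q=(Q_g)_{g\le N}$ assigns a rank-$t$ orthogonal projection to each of the $N\ell$ blocks. Thus $\|Q\|=\nu$. Its *lists* are

$$J_g(Q)=\{j\in\Sigma:\langle Q_g,P_j\rangle\le q(t/k-\alpha)\}.$$

For a tuple $\mu=(\mu_g)_{g\le N}$ of distributions on $\Sigma$, write

$$Y_\mu=\Big(\sum_j\mu_g(j)P_j\Big)_{g\le N},\qquad w(Q,\mu)=\frac1N\sum_g\mu_g\big(J_g(Q)\big).$$

We identify a word in $\Sigma^N$ with a tuple of point masses. Its adapter $Y_\mu$ has rank $r$ and norm $R$.

**Lemma C.2.**

1. *Every list has size at most $m:=\Lambda s/r$.*
2. *If $w(Q,\mu)\le2\alpha$, then $\langle Q,Y_\mu\rangle\ge\gamma\nu$.*
3. *Every $W$ of rank at most $s$ has a test $Q$ with $\langle Q,W\rangle=0$.*

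*Proof.* For the first claim, apply (4) to $\Pi=I-Q_g$, whose trace is $\ell s$. For the second, all products $\langle Q_g,P_j\rangle$ are nonnegative, so

$$\langle Q,Y_\mu\rangle\ge Nq(1-2\alpha)(t/k-\alpha)\ge Nq(t/k-2\alpha),$$

and (3) applies. For the third, each block of $W$ has a left kernel of dimension at least $k-s=t$. Project onto a $t$-dimensional subspace of it. $\square$

**The gate backbone.** Call a test $Q$ *safe* for a set $\mathcal M$ of tuples if $w(Q,\mu)\le2\alpha$ for all $\mu\in\mathcal M$.

An input has two parts. The first is a tuple $U$ of $k\times t$ matrices. When all have full column rank, $Q(U)$ is the test projecting onto their ranges. The second part is a bit string, read by rounding, that specifies $\mathcal M$. Set $f_2=0$ and

$$f_1(W,x)=\begin{cases}\langle Q(U),W\rangle/\nu,&Q(U)\text{ is defined and safe for }\mathcal M,\\ \gamma,&\text{otherwise.}\end{cases}$$

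Assumption 4.1 holds because $t\le T$. A clean image has $U=0$ and label $1$. Perturbations of $\ell_\infty$ radius $a<1/2$ cannot change $\mathcal M$, but they can produce every test. Lemma C.2 gives two facts.

- **(G1)** For $\mu\in\mathcal M$, the adapter $Y_\mu$ has margin at least $\gamma$ under every perturbation.
- **(G2)** Given $W$ of rank at most $s$, let $\delta(W)$ write $t$ independent left-kernel vectors of each block into $U$, scaled to fit in $\Delta$. If the resulting test is safe, $W$ errs. This attack is independent of the image and needs only Gaussian elimination.

### C.3 Hiding the Target

For $H\in\mathbb F_2^{h\times b}$ and $z\in\mathbb F_2^h$, let $S(H,z)=\{j\in\mathbb F_2^b:Hj=z\}$.

**Lemma C.3.** *Let $W^{(j)}$, $j\in\mathbb F_2^b$, be adapters of rank at most $r$ and norm at most $R$. For each nonempty $S(H,z)$, let $x_{H,z}$ be an image with label $1$. Assume the following.*

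1. *Every $W^{(j)}$ with $j\in S(H,z)$ has margin at least $\gamma$ on all perturbations of $x_{H,z}$.*
2. *Every $W$ of rank at most $s$ has a perturbation $\delta(W)$ with this property. Whenever a random pair $(H,z)$ satisfies $\Pr[j\in S(H,z)]\le2^{1-h}$ for all $j$, the adapter $W$ is correct on $x_{H,z}+\delta(W)$ with probability at most $1/4$.*

*If $n\le(b/h-1)/(16\varepsilon)$, then every learner with output rank at most $s$ has shared error at least $2\varepsilon$ with probability at least $3/8$, on some distribution satisfying Assumption 4.2.*

*Proof.* Draw a target $j_\star$ uniformly. To generate an example, take $H$ uniform with probability $4\varepsilon$ and $H=0$ otherwise, and present $x_{H,Hj_\star}$. Assumption 4.2 holds by the first hypothesis. We may reveal the pairs $(H,Hj_\star)$ to the learner.

By Markov's inequality, with probability at least $3/4$ the sample contains at most $16\varepsilon n\le b/h-1$ nonzero matrices. Condition on such a sample and on the learner's coins. The output $W$ is now fixed, and $j_\star$ is uniform on an affine subspace of dimension at least $h$. For a fresh uniform $H$ and any $j$,

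$$\Pr[j\in S(H,Hj_\star)]\le\Pr[j_\star=j]+2^{-h}\le2^{1-h}.$$

Thus $W$ survives $\delta(W)$ with probability at most $1/4$ over $(j_\star,H)$. With probability at least $1/2$ over $j_\star$, it survives with probability at most $1/2$ over $H$. Its shared error is then at least $2\varepsilon$. Averaging over $j_\star$ gives the required distribution. $\square$

### C.4 Random Convex Hulls

A union bound over a list would lose a factor $\log\rho$ in Theorem 4.3. The next two lemmas avoid this loss. In them, $N=1$ and $t=s$, so $k=2s$.

**Lemma C.4.** *If $J\subseteq\Sigma$ and $|J|\le m$, there are tuples $E_j\succeq0$, $j\in J$, with*

$$\sum_{j\in J}E_j\preceq I\qquad\text{and}\qquad\langle E_j,P_j\rangle\ge\frac q{4\Lambda}\quad\text{for all }j\in J.$$

*Proof.* Assume $J\ne\emptyset$. By the minimax theorem, it suffices to achieve $\sum_jp_j\langle E_j,P_j\rangle\ge q/(4\Lambda)$ for each probability vector $p$ on $J$. By semidefinite duality, as in Yuen et al. (1975), the largest value of this sum is

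$$\min\{\operatorname{tr}V:\ V\succeq p_jP_j\text{ for all }j\in J\}.$$

Fix a feasible $V$. For $u>0$, let $\Pi_u$ be its spectral projection onto eigenvalues above $u$. The matrix $p_j(I-\Pi_u)P_j(I-\Pi_u)$ has total rank at most $q$ and eigenvalues at most $u$. So $p_j\langle I-\Pi_u,P_j\rangle\le uq$. In particular, $p_j\ge2u$ implies $\langle\Pi_u,P_j\rangle\ge q/2$.

We claim that

$$\#\{j\in J:p_j\ge2u\}\le\frac{2\Lambda\operatorname{tr}\Pi_u}{q}.$$

If $\operatorname{tr}\Pi_u\le\ell k/4$, this follows from (4) and $\alpha\le1/4$. Otherwise it follows from $|J|\le m=\Lambda\ell k/(2q)$. Integrating over $u>0$ gives $1/2\le2\Lambda\operatorname{tr}V/q$. $\square$

**Lemma C.5.** *Let $S$ be a random nonempty subset of $\Sigma$ with $\Pr[j\in S]\le\theta:=(\alpha/(24\Lambda))^2$ for every $j$. Put $\mathcal C_S=\operatorname{conv}\{P_j:j\in S\}$. For every fixed $W$ of rank at most $s$,*

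$$\Pr[\operatorname{dist}(W,\mathcal C_S)<\gamma]\le1/4 .$$

*Proof.* We may fix $Y_0\in\mathcal C_\Sigma$ with $\|Y_0-W\|<\gamma$, since otherwise the probability is zero. Take a test $Q$ with $\langle Q,W\rangle=0$, and let $J$ be its list. Take $E_j$ from Lemma C.4, and put $F=\sum_{j\in J\cap S}E_j$.

Suppose that $\|Y_\mu-W\|<\gamma$ for some $\mu$ supported on $S$. Then $\langle Q,Y_\mu\rangle<\gamma\nu$, so $\mu(J)>2\alpha$ by Lemma C.2. Hence

$$\frac{\alpha q}{2\Lambda}\le\langle F,Y_\mu\rangle\le\langle F,Y_0\rangle+2\gamma\|F\|.\tag{5}$$

The right side is a nonnegative random variable. We have $\mathbb EF\preceq\theta I$ and $\operatorname{tr}Y_0=q$. Also $0\preceq F\preceq I$, so

$$\mathbb E\|F\|^2\le\mathbb E\operatorname{tr}F\le\theta\ell k=2\theta\nu^2 .$$

Since $\gamma\nu\le q/2$ by (3), the right side of (5) has mean at most $(\theta+\sqrt{2\theta})q\le3\sqrt\theta\,q$. By Markov's inequality, (5) has probability at most $6\Lambda\sqrt\theta/\alpha=1/4$. $\square$

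## D Proofs of the Main Results

### D.1 Proof of Theorem 4.1

Part (a) follows from Lemmas B.3 and B.1, with $\omega=1$. The upper bound in (b) follows from Lemmas B.4 and B.1, with $\omega=\lceil2^{M+1}\ln(4/\beta)\rceil$ independent runs. To bound $n_s$, use an exact attack.

For the lower bound, we use the following theorem of Guruswami and Sudan (1999). Given $n'$ distinct points in $\mathbb F^2$, one can find all polynomials of degree at most $D_0$ passing through more than $\sqrt{D_0n'}$ of them, in time polynomial in $n'$ and $|\mathbb F|$. The points may share first coordinates.

*The candidates.* Take $\alpha$ rational. Let $\Sigma=\mathbb F$ be a field of characteristic two with $L\le|\mathbb F|<2L$. Set

$$\ell=\Big\lceil\frac{64\ln|\mathbb F|}{\alpha^2rk}\Big\rceil,\qquad N=\lfloor L/\ell\rfloor,\qquad m_0=\lceil m/\alpha\rceil,\qquad D_0=\lfloor\alpha N/m_0\rfloor .$$

For large $L$ we have $D_0\ge1$. Evaluate the polynomials of degree at most $D_0$ at $N$ distinct field elements. The resulting words are indexed by $\mathbb F_2^b$, where

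$$b=(D_0+1)\log_2|\mathbb F|=\Omega(L).$$

Let $W^{(j)}$ be the adapter of word $j$, built from the code of Lemma C.1.

*Heavy words.* Call a word *heavy* for $Q$ if more than $2\alpha N$ of its symbols lie in the corresponding lists. The lists contain at most $mN$ position–symbol pairs, and two words share at most $D_0$ pairs. If $m_0$ words were heavy, inclusion–exclusion would give

$$mN>2\alpha Nm_0-\tfrac12m_0^2D_0\ge\tfrac32\alpha Nm_0\ge\tfrac32mN .$$

So fewer than $m_0$ words are heavy. Since $\sqrt{D_0mN}\le\alpha N$, they can all be found in polynomial time.

*The backbone.* Use the gate backbone with bit string $(H,z)$, where $\mathcal M$ is the set of words indexed by $S(H,z)$. A test is safe exactly when no heavy word $j$ satisfies $Hj=z$. The table of the $P_j$ has polynomial size, so the backbone has polynomial description size and evaluation time.

Take $h=\lceil\log_2(8m_0)\rceil$, which does not depend on $L$. The first hypothesis of Lemma C.3 is (G1). The second follows from (G2), because the test is unsafe with probability at most $m_02^{1-h}\le1/4$. Hence $n_s=\Omega(b/(h\varepsilon))=\Omega(L/\varepsilon)$. $\square$

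### D.2 Proof of Theorem 4.2

Part (a) is Lemma B.3. Each update needs singular value decompositions and one convex projection problem in the singular values.

For (b), we use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\zeta>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a left-regular bipartite graph with maps $\pi_e:\Sigma\to\Sigma$ on its edges. An edge $e=(g,v)$ is satisfied if $\pi_e$ sends the label of $g$ to the label of $v$. One must distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\zeta$ of the edges.

Take $\alpha$ rational and $\zeta=2\alpha/m$. The list bound $m$ does not depend on $\ell$, so we can now choose a constant $\ell$ large enough for Lemma C.1 to apply to $\Sigma$. The code has constant size. Use one group for each left vertex $g$, so that $L=N\ell$.

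Let $\mathcal M$ consist of the tuples $\mu$ for which there are distributions $\mu'_v$ on $\Sigma$ such that $\pi_e$ pushes $\mu_g$ forward to $\mu'_v$ on every edge $e=(g,v)$. Safety for $\mathcal M$ is decided by a rational linear program. The reduction outputs the gate backbone, its clean image for $\mathcal M$, and the attack in (G2).

If the instance is satisfiable, the left labels of a satisfying labeling form a word in $\mathcal M$. By (G1), its adapter witnesses the first case.

Suppose that some test is unsafe, so $w(Q,\mu)>2\alpha$ for some $\mu\in\mathcal M$. Label each $g$ by an element of $J_g(Q)$ of largest $\mu_g$-mass, or arbitrarily if the list is empty. Label each $v$ by a draw from $\mu'_v$. An edge at $g$ is then satisfied with probability at least $\mu_g(J_g(Q))/m$. By left-regularity, the expected fraction of satisfied edges exceeds $2\alpha/m=\zeta$.

So in an instance of value at most $\zeta$, every test is safe. By (G2), the attack then breaks every adapter of rank at most $s$. $\square$

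### D.3 Proof of Theorem 4.3

*Upper bounds.* If $s\ge(1+\eta)s_\star$, then $\chi\le\rho\sqrt r/(2\sqrt s)\le(1+\eta)^{-1/2}$. Both upper bounds now follow from Theorem 4.1.

*A lower bound at every rank.* Take $v=\lfloor\rho^2/2\rfloor$ images with disjoint perturbation balls, and note that $2\le v\le d$. On the $j$-th ball, let $f_1-f_2=(W_1)_{1j}$. Every sign pattern $y\in\{\pm1\}^v$ is realized with margin $\gamma$ by the rank-one adapter $W_1=\gamma e_1y^\top$, padded with zeros. Its norm is at most $R$.

A class of VC dimension $v\ge2$ needs $\Omega((v+\log(1/\beta))/\varepsilon)$ examples when $\varepsilon\le1/8$ and $\beta\le1/100$ (Ehrenfeucht et al., 1989). Therefore

$$n_s=\Omega\big((\rho^2+\log(1/\beta))/\varepsilon\big).\tag{6}$$

*Below the threshold.* Since $n_s$ is nonincreasing in $s$, we may take $s=\lfloor(1-\eta)s_\star\rfloor\ge s_\star/4$. Then $t=s$, $k=2s\le\min\{d,T\}$, and $1/\chi=\sqrt{s/s_\star}\le1-\eta/2$. So $\alpha=\eta/8$ is admissible. Take

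$$N=1,\qquad \ell=L,\qquad \Sigma=\mathbb F_2^b,\qquad b=\lfloor\alpha^2Lrk/64\rfloor,\qquad W^{(j)}=P_j .$$

An input consists of a tuple $u$ of $k\times k$ matrices and the bits $(H,z)$. The clean image $x_{H,z}$ has $u=0$. For nonempty $S=S(H,z)$, define

$$U=\frac{2R}{a}u,\qquad Y=\mathcal P_{\mathcal C_S}(U),\qquad G=\frac{Y-U}{\max\{\gamma,\|Y-U\|\}},$$

and set $f_1=\gamma+\langle G,W-Y\rangle$ and $f_2=0$. If $S$ is empty, set $f_1=\gamma$. Assumption 4.1 holds. For $j\in S$, the projection inequality gives $\langle G,P_j-Y\rangle\ge0$. This is the first hypothesis of Lemma C.3.

Given $W$, let $\delta(W)$ set $U=W$ if $\|W\|\le2R$, and $U=2RW/\|W\|$ otherwise. This perturbation lies in $\Delta$ and is independent of the image. We claim that it causes an error whenever $\operatorname{dist}(W,\mathcal C_S)\ge\gamma$.

- If $\|W\|\le2R$, the margin is $\gamma-\operatorname{dist}(W,\mathcal C_S)\le0$.
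- Otherwise, $\|Y\|\le R$ gives $\|Y-U\|\ge R\ge\gamma$ and $\langle Y-U,U\rangle<0$. Since $W-U$ is a positive multiple of $U$, the margin $\gamma-\|Y-U\|+\langle G,W-U\rangle$ is negative.

Lemma C.5 now gives the second hypothesis of Lemma C.3, with $h=\lceil\log_2(2/\theta)\rceil$. This value depends only on $\eta$. If $b\ge2h$, we obtain

$$n_s\ge\frac b{32h\varepsilon}=\Omega_\eta\Big(\frac{Lr^2\rho^2}{\varepsilon}\Big).$$

If $b<2h$, then $Lr^2\rho^2=O_\eta(1)$, and (6) gives the same bound. Combining it with (6) completes the proof. $\square$

### D.4 Proof of Proposition 4.1

We use the perceptron covering argument of Zhang (2002). Return any adapter of rank at most $r$ and norm at most $R$ whose robust margin on the sample is at least $\gamma$.

Fix $2n$ examples. Their perturbations yield at most $2nK|\Delta|$ gradient differences $G=G_y-G_c$. Given $W$ with $\|W\|\le R$, start from $Z=0$. While some $|\langle G,W-Z\rangle|\ge\gamma/2$, add $\pm\gamma G/2$ to $Z$ with the matching sign. Each step decreases $\|W-Z\|^2$ by at least $\gamma^2/4$.

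The final $Z$ lies in a set of size at most $(4nK|\Delta|+1)^{4\rho^2}$ that depends only on the $2n$ examples. Its robust margins on these examples differ from those of $W$ by less than $\gamma/2$.

Suppose that $W$ has robust margin at least $\gamma$ on the first $n$ examples and errs on at least $\varepsilon n/2$ of the others. Then $Z$ has robust margin at most $\gamma/2$ on at least $\varepsilon n/2$ examples, all in the second half. For a fixed $Z$, this has probability at most $2^{-\varepsilon n/2}$ under independent swaps of paired examples. For $n\ge8/\varepsilon$, symmetrization therefore bounds the learner's failure probability by

$$2\,(4nK|\Delta|+1)^{4\rho^2}\,2^{-\varepsilon n/2}.$$

This is at most $\beta$ for the stated sample size. $\square$
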